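# Weights Drawn from a Cube Force Superexponential Width in Random Vector Functional Link Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Random Vector Functional Link (RVFL) network draws its hidden parameters at random and trains only its output layer. In the construction of Igelnik and Pao, the input weights are uniform on a cube. Needell, Nelson, Saab, Salanevich and Schavemaker proved that a number of nodes superexponential in the dimension $N$ suffices for this construction, and suggested that a better integral representation would make it exponential. We show that the distribution itself prevents this. We give an explicit Lipschitz function on an ellipsoid whose approximation to fixed relative accuracy requires at least $N^{N/2}$ nodes for large $N$. This holds for every activation function, every size of the cube, and arbitrary biases and output weights. With weights uniform on a ball, exponentially many nodes suffice.

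More generally, let the weights be uniform on a multiple of a symmetric convex body $W$ lying between the unit ball and the cube. For bounded integrable activations with nonzero integral, we show that the width needed for small error $\varepsilon$ on this ellipsoid $K$ is $\mathrm{vol}(K)\,\mathrm{vol}(W)/(2\pi\varepsilon)^N$, up to a factor polynomial in $N$ and independent of $\varepsilon$. When the output weights are bounded, the cube loses a superexponential factor on round domains as well.

**Keywords:** Random Vector Functional Link, random features, lower bounds, ridge functions, curse of dimensionality

## 1 Introduction

A neural network with one hidden layer of $n$ nodes and activation function $\rho$ computes
$$f_n(x)=\sum_{k=1}^n v_k\,\rho(\langle w_k,x\rangle+b_k),\qquad x\in\mathbb R^N. \tag{1}$$
In an RVFL network, the input weights $w_k$ and biases $b_k$ are sampled once and then frozen, so fitting the output weights $v_k$ is a linear problem. The cost of this simplification is width, and it is natural to ask how the required width depends on the sampling distribution.

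Igelnik and Pao [2] sample the $w_k$ uniformly from a cube $[-\alpha\Omega,\alpha\Omega]^N$. Needell et al. [1] corrected the original approximation theorem and made it non-asymptotic. For a target supported on $K$, their node count contains the factor $\big(\mathrm{vol}(K)(\Omega/\pi)^N\big)^2$. For Lipschitz targets and root mean square error $\varepsilon$, their smoothing estimate calls for $\Omega$ of order $\sqrt N/\varepsilon$. In their discussion, they attribute the resulting superexponential growth to the method of proof, and expect a more refined limit-integral representation to give exponential growth.

Better upper bounds are known for other distributions. Salanevich and Schavemaker [3] treat ReLU nodes with Gaussian weights in the uniform norm, with a width whose dependence on accuracy is $\varepsilon^{-2N-O(1)}$. Hsu et al. [4] determine the logarithm of the optimal width up to a constant factor, using a specially designed discrete distribution. In fixed dimension, optimal exponents are known for random sigmoidal and analytic nodes, up to logarithms [5, 6]. In particular, Fu and Wang [5] show that all densities of directions and offsets that are bounded below give the same exponent. Their constants depend on the dimension and on the density.

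The known lower bounds do not answer the question in [1]. Dimension counting [4, 7, 8, 9] and bounds for arbitrary sums of ridge functions [10] apply equally to the best distribution, so they cannot detect a defect of the cube. The bounds of [11] concern spherical weights, and those of [12] concern the range of the weights, which the Igelnik–Pao construction is free to choose.

We prove a lower bound that depends on the shape of the distribution, together with a matching upper bound. A refined representation does improve the node count of [1], to $\mathrm{vol}(K)(\Omega/\pi)^N$ with $\Omega\approx1/\varepsilon$, up to polynomial factors. In general, no method can do better with weights drawn from a cube.

### 1.1 Notation

Throughout, $N\ge4$. We write $B$ for the closed Euclidean unit ball, $\omega_N$ for its volume, and $Q=[-1,1]^N$. The *domain* $K$ and the *weight body* $W$ are origin-symmetric convex bodies with
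$$B\subset K,\qquad B\subset W\subset Q .$$
Their gauges are $p_K$ and $p_W$, and $\mathrm{rad}(K)=\max_{x\in K}|x|$. Our main example of a domain is the ellipsoid
$$\mathcal E=\{x:\ x_1^2/N^2+x_2^2+\dots+x_N^2\le1\}.$$

The norm $\|\cdot\|_K$ and inner product $\langle\cdot,\cdot\rangle_K$ are those of $L^2$ for the uniform *probability* measure on $K$. The class $\mathcal F(K)$ consists of the Lipschitz functions on $\mathbb R^N$ that vanish outside $K$ and satisfy $\|\nabla f\|_K\le1$. It contains every $1$-Lipschitz function supported in $K$. We set $\hat f(\xi)=\int f(x)e^{-i\langle\xi,x\rangle}dx$ and $\operatorname{cas}t=\cos t+\sin t$. Constants $C_\rho$ depend only on $\rho$.

For $\alpha,\Omega>0$, the distribution $\mathcal D(W,\alpha,\Omega)$ of a node $(w,b)$ is defined by independent variables
$$w\sim\mathrm{Unif}(\alpha\Omega W),\qquad y\sim\mathrm{Unif}(K),\qquad u\sim\mathrm{Unif}[-U,U],$$
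and $b=-\langle w,y\rangle-\alpha u$. Here $U=\frac\pi2(2L+1)$ and $L=\lceil\frac{2N}\pi\mathrm{rad}(K)\Omega-\frac12\rceil$. For $W=Q$, this is exactly the distribution of [1]. Nodes are always drawn independently. Finally, we define the phase-space volume
$$\Phi(\varepsilon)=\frac{\mathrm{vol}(K)\,\mathrm{vol}(W)}{(2\pi\varepsilon)^N}.$$

### 1.2 Main results

Our first result says that about $\Phi(\varepsilon)$ nodes are necessary, however the output weights are chosen.

**Theorem 1.** *Let $K=\mathcal E$, $0<\varepsilon\le1/(3N)$ and $\rho\in L^2_{\rm loc}(\mathbb R)$. For all $\alpha,\Omega>0$ and $n\ge1$, there is a $\sqrt6$-Lipschitz function $f\in\mathcal F(\mathcal E)$ such that $n$ nodes drawn from $\mathcal D(W,\alpha,\Omega)$ satisfy*
$$\mathbb P\Big(\min_{v\in\mathbb R^n}\|f-f_n\|_{\mathcal E}\le\varepsilon\Big)\le 82\,N e^{3N^3\varepsilon^2}\,\frac{n}{\Phi(\varepsilon)} .$$

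In [1], the parameters $\alpha$ and $\Omega$ may depend on the target. The next theorem allows everything except the directions of the weights to depend on it. Its target is explicit. For $s\ge0$, let
$$F_s(x)=\sqrt{\frac{3}{s^2+3N^2}}\ \big(1-p_K(x)^N\big)_+\operatorname{cas}(sx_1),\qquad F^*=F_{1/(2\varepsilon)}. \tag{2}$$
These functions are $\sqrt6$-Lipschitz, have support $K$, and belong to $\mathcal F(K)$.

**Theorem 2.** *Let $K=\mathcal E$ and $0<\varepsilon\le1/(3N)$, and let $w_1,\dots,w_n$ be independent and uniform on a positive multiple of $W$. The probability that there exist $g_1,\dots,g_n\in L^2_{\rm loc}(\mathbb R)$ with*
$$\Big\|F^*-\sum_{k=1}^n g_k(\langle w_k,\cdot\rangle)\Big\|_{\mathcal E}\le\varepsilon$$
*is at most $1000\,n/(\varepsilon\,\Phi(2\varepsilon))$.*

The matching upper bound holds on every domain. It covers the activations of the non-asymptotic theorem of [1], without the Lipschitz assumption made there.

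**Theorem 3.** *Let $\rho\in L^1(\mathbb R)\cap L^2(\mathbb R)$ with $\int\rho=1$, and let $\varepsilon,\eta\in(0,1)$. There exist $\alpha,\Omega>0$ with the following property. If $f\in\mathcal F(K)$ and*
$$n\ge\big\lceil C_\rho N^6\,\mathrm{rad}(K)\,\Phi(\varepsilon)\big\rceil\,\big\lceil\log_2(1/\eta)\big\rceil$$
*nodes are drawn from $\mathcal D(W,\alpha,\Omega)$, then with probability at least $1-\eta$ there are output weights with $\|v\|_2\le1$ and $\|f-f_n\|_K\le\varepsilon$.*

Fix $\rho$ as in Theorem 3. Let $n^*(W,\varepsilon)$ be the least width for which some $\mathcal D(W,\alpha,\Omega)$ approximates each $f\in\mathcal F(\mathcal E)$ within $\varepsilon$ with probability at least $1/2$. We have $\mathrm{rad}(\mathcal E)=N$ and $\mathrm{vol}(\mathcal E)=N\omega_N$, and Stirling's formula gives $\omega_N\asymp N^{-1/2}(2\pi e/N)^{N/2}$. Substituting these values into Theorems 1–3 yields the following.

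**Corollary 1.** *Let $K=\mathcal E$.*

1. *For all $0<\varepsilon\le\frac12N^{-3/2}$,*
$$\frac{\Phi(\varepsilon)}{350\,N}\le n^*(W,\varepsilon)\le C_\rho N^7\,\Phi(\varepsilon).$$
2. *Let $\varepsilon=\delta/N$ with $0<\delta\le1/3$. Then $n^*(B,\varepsilon)\le C_\rho N^7(e/\delta)^N$. With weights drawn from a cube, approximating the single function $F^*$ with probability $1/2$ requires*
$$n\ge\frac{c\,\delta}{\sqrt N}\Big(\frac{eN}{2\pi\delta^2}\Big)^{N/2},$$
*where $c>0$ is absolute. This exceeds $N^{N/2}$ for large $N$.*

**Remark 1.**

1. Any claim of exponential growth needs a normalization, and $\varepsilon=\delta/N$ is fixed relative accuracy. Indeed, with $x'=(x_2,\dots,x_N)$, integrating $\operatorname{div}_{x'}(f^2x')$ shows that $\|f\|_{\mathcal E}\le2/(N-1)$ on $\mathcal F(\mathcal E)$. To obtain the unnormalized error used in [1], replace $f$ by $tf(\cdot/t)$, where $t^2\mathrm{vol}(t\mathcal E)=N^2$. Lipschitz constants are unchanged, and the requirement becomes $\int_{t\mathcal E}|f-f_n|^2dx\le\delta^2$.

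2. The comparison in part 1 of the corollary does not depend on a normalization. Up to polynomial factors, the cube needs $2^N/\omega_N\ge(2N/(\pi e))^{N/2}$ times as many nodes as the ball. In the worst case, one might therefore just as well discard every node whose weight lies outside the inscribed ball.

3. If the weights have a density at most $\tau$ times the uniform density, the proofs of our lower bounds apply with all probability bounds multiplied by $\tau$. Superexponential growth thus occurs for i.i.d. coordinates with any fixed bounded, compactly supported density, such as a truncated Gaussian. Untruncated Gaussian weights behave like the ball; see Remark 2.

4. Theorem 2 needs a domain that is not round. On $K=B$, let $k=\lfloor1/\varepsilon\rfloor$. Almost surely, ridge functions in $\binom{k+N-1}{N-1}$ random directions span all polynomials of degree at most $k$ [13]. These approximate $\mathcal F(B)$ within $1/(k+1)$, because orthogonal polynomials of degree $j$ are eigenfunctions of $-\operatorname{div}((I-xx^T)\nabla)$ with eigenvalue $j(j+N)$ [14]. For $\varepsilon=\delta/N$, this is only exponentially many directions.

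When the output weights are bounded, the shape of the domain no longer helps.

**Theorem 4.** *Let $K$ be any domain, $0<\varepsilon\le1/(200N^3)$, $\rho\in L^\infty(\mathbb R)$ and $V>0$. Draw $w_1,\dots,w_n$ as in Theorem 2. The probability that some biases and some output weights with $\|v\|_2\le V$ give $\|F^*-f_n\|_K\le\varepsilon$ is at most*
$$\frac{8V^2\|\rho\|_\infty^2\,\mathrm{rad}(K)\,n}{\varepsilon^3\,\Phi(2\varepsilon)} .$$

For example, take $K=Q$ and $\varepsilon=1/(200N^3)$. By Theorems 3 and 4, weights drawn from a cube need at least $N^{N/2}e^{-O(N)}$ times as many nodes as weights drawn from a ball, even if $V$ is allowed to be exponential in $N$.

### 1.3 Organization

Section 2 contains a comparison principle for random samples and facts about ridge functions. Section 3 proves Theorems 1–4 in order, with the technical lemmas deferred to Section 3.6. Section 4 lists the questions that remain open.

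## 2 Materials and Methods

The first two lower bounds rest on one observation. The linear map that takes $\mathcal E$ to the ball stretches the weight body along one axis. We can then enlarge the sample of weights until it is uniform on a ball containing the stretched body. This can only help the network, and it makes the problem rotation invariant. The stretching also raises the frequency of the target, and the resulting gain in the dimension count pays for the added nodes.

### 2.1 Comparing two sampling distributions

The following is a form of rejection sampling.

**Lemma 1.** *Let $\mu\le D\nu$ be probability measures. Let $H\ge0$ be a measurable symmetric function of finite samples that does not decrease when a point is added. Then $m=\lceil2nD\rceil$ satisfies $m\le3nD$ and*
$$\mathbb E_{\mu^{\otimes n}}H\le2\,\mathbb E_{\nu^{\otimes m}}H.$$

*Proof.* Necessarily $D\ge1$, so $m\le3nD$. Write $\nu=D^{-1}\mu+(1-D^{-1})\nu'$ with $\nu'$ a probability measure, and draw $m$ points from this mixture. The number $Z$ drawn from the first component is binomial with mean $a\ge2n$. By Chebyshev's inequality,
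$$\mathbb P(Z\le n-1)\le\frac{a}{(a/2+1)^2}\le\frac12.$$
Given $Z\ge n$, the first $n$ of these points have law $\mu^{\otimes n}$. Monotonicity of $H$ finishes the proof. ∎

### 2.2 Ridge functions on the ball

Put $\lambda=N/2$, and define the Gegenbauer polynomials $C_j$ by
$$(1-2rt+r^2)^{-\lambda}=\sum_{j\ge0}C_j(t)r^j.$$
Let $d_j=C_j(1)$. For a unit vector $\theta$ and $x$ uniform on $B$, the variable $\langle\theta,x\rangle$ has density proportional to $(1-t^2)^{\lambda-1/2}$. The $C_j$ are orthogonal for this law, with squared norms $\lambda d_j/(j+\lambda)$ [14]. Hence the functions
$$\varphi_{j,\theta}(x)=\sqrt{\frac{j+\lambda}{\lambda d_j}}\;C_j(\langle\theta,x\rangle),\qquad j\ge0,$$
form an orthonormal basis of the space $\mathcal R_\theta\subset L^2(B)$ of functions of $\langle\theta,x\rangle$.

Let $\sigma$ be the uniform probability measure on the sphere. The next lemma is classical; see Petrushev [15]. We include a proof in Section 3.6.

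**Lemma 2.** *If $j\ne l$, then $\varphi_{j,\theta}\perp\varphi_{l,\theta'}$ for all $\theta,\theta'$. Moreover, every $g\in L^2(B)$ satisfies*
$$\int\langle g,\varphi_{j,\theta}\rangle_B^2\,d\sigma(\theta)\le\|g\|_B^2/d_j .$$

We also need an estimate for the coefficients of a plane wave.

**Lemma 3.** *For $T>0$, write $\operatorname{cas}(Tx_1)=\sum_ja_j\varphi_{j,e_1}(x)$ on $B$. Then*
$$\sum_{j\ge0}\frac{a_j^2}{d_j}\le\frac{2T}{N}\cdot\frac{(2\pi)^N}{\omega_N^2T^N}.$$

## 3 Results

### 3.1 The targets and the change of variables

Write $\chi=(1-p_K^N)_+$ and $\psi_s(x)=\operatorname{cas}(sx_1)$. For $x$ uniform on $K$, the variable $p_K(x)^N$ is uniform on $[0,1]$. Thus $\chi$ has mean $1/2$ and $\|\chi\|_K^2=1/3$. Since $B\subset K$, we also have $|\nabla\chi|\le N$ almost everywhere.

Next, $\psi_s^2=1+\sin(2sx_1)$ and
$$|\nabla(\chi\psi_s)|^2=|\nabla\chi|^2(1+\sin2sx_1)+s^2\chi^2(1-\sin2sx_1)+2s\chi\,\partial_1\chi\cos2sx_1 .$$
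All the trigonometric terms are odd in $x$, so they integrate to zero. Hence $\|\nabla(\chi\psi_s)\|_K^2\le N^2+s^2/3$, which gives $F_s\in\mathcal F(K)$. In the same way,
$$\|\psi_s\|_K=1,\qquad\|\chi\psi_s\|_K^2=\tfrac13,\qquad\langle\chi\psi_s,\psi_s\rangle_K=\tfrac12,\qquad\|F_s\|_K=(s^2+3N^2)^{-1/2}. \tag{3}$$
Since $\operatorname{cas}^2+(\operatorname{cas}')^2=2$, we have $|\nabla(\chi\psi_s)|^2\le2(N^2+s^2)$. Therefore $F_s$ is $\sqrt6$-Lipschitz.

Now let $K=\mathcal E=AB$, where $A=\operatorname{diag}(N,1,\dots,1)$. The substitution $x=A\tilde x$ is an isometry from $L^2(\mathcal E)$ onto $L^2(B)$. It turns $\psi_s$ into $\operatorname{cas}(Ns\tilde x_1)$, and $\chi$ into the radial function $\tilde\chi=1-|\tilde x|^N$. A weight $w$ uniform on $aW$ becomes $\tilde w=Aw$, which is uniform on $aAW$.

Because $W\subset Q$, we have $AW\subset r_0B$ with $r_0^2=N^2+N$. So the law of $\tilde w$ is at most $D$ times the uniform law on $ar_0B$, where
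$$D=\frac{\omega_Nr_0^N}{N\,\mathrm{vol}(W)}\le\frac{\sqrt e\,\omega_NN^{N-1}}{\mathrm{vol}(W)} .$$
Let $m=\lceil2nD\rceil$. Using $m\le3nD$, $\mathrm{vol}(\mathcal E)=N\omega_N$ and $6\sqrt e<10$, we obtain
$$2m\,\frac{(2\pi)^N}{\omega_N^2(Ns)^N}\le\frac{10\,n}{\Phi(1/s)}\qquad\text{for all }s>0. \tag{4}$$

### 3.2 Proof of Theorem 1

After the substitution, a node is the function
$$\tilde x\mapsto\rho(\langle\tilde w,\tilde x-\tilde y\rangle-\alpha u),$$
where $\tilde y=A^{-1}y$ is uniform on $B$. Draw $m$ such nodes with $\tilde w$ uniform on $\alpha\Omega r_0B$ instead, and let $\tilde P$ be the orthogonal projection onto their span. The law of this span is rotation invariant. Therefore
$$\kappa(\xi)=\mathbb E\big\|\tilde P\big(\tilde\chi\operatorname{cas}\langle\xi,\cdot\rangle\big)\big\|_B^2$$
depends only on $|\xi|$.

We average over $\xi$, as in Kröger's eigenvalue estimate [16]. For real $g$, the integral $\int g(x)\operatorname{cas}\langle\xi,x\rangle\,dx$ equals $\operatorname{Re}\hat g(\xi)-\operatorname{Im}\hat g(\xi)$, which has the same $L^2$ norm as $\hat g$. So, if $\|g\|_B=1$, Plancherel's theorem gives
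$$\int_{\mathbb R^N}\big\langle g,\tilde\chi\operatorname{cas}\langle\xi,\cdot\rangle\big\rangle_B^2\,d\xi=\frac{(2\pi)^N}{\omega_N}\|g\tilde\chi\|_B^2\le\frac{(2\pi)^N}{\omega_N}.$$
Summing over an orthonormal basis of the span yields $\int\kappa\le m(2\pi)^N/\omega_N$.

Define $R>0$ by
$$\varepsilon^2(R^2+3N^2)=1-1/N.$$
Averaging over the ball $|\xi|\le NR$, we find a deterministic $s\in[0,R]$ with
$$\kappa(Nse_1)\le\frac{m(2\pi)^N}{\omega_N^2(NR)^N}.$$
Let $P$ be the projection onto the span of the original $n$ nodes. The norm of a projection does not decrease when nodes are added, so Lemma 1 and (4) give
$$\mathbb E\|P(\chi\psi_s)\|_{\mathcal E}^2\le\frac{10\,n}{\Phi(1/R)}.$$

Take $f=F_s$. If some output weights achieve error $\varepsilon$, then by (3),
$$1-3\|P(\chi\psi_s)\|_{\mathcal E}^2=\frac{\|f-Pf\|_{\mathcal E}^2}{\|f\|_{\mathcal E}^2}\le\varepsilon^2(s^2+3N^2)\le1-\frac1N .$$
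By Markov's inequality, this has probability at most $30Nn/\Phi(1/R)$.

Finally, $t=1/N+3N^2\varepsilon^2$ is at most $7/12$, so $1-t\ge e^{-2t}$. Hence
$$\Phi(1/R)=(1-t)^{N/2}\,\Phi(\varepsilon)\ge e^{-1-3N^3\varepsilon^2}\,\Phi(\varepsilon).$$
Since $30e<82$, the theorem follows. ∎

### 3.3 Proof of Theorem 2

We first prove a more precise statement: with too few directions, all sums of ridge functions are nearly orthogonal to a plane wave.

**Theorem 5.** *Let $K=\mathcal E$, and draw $w_1,\dots,w_n$ as in Theorem 2. Let $P$ be the projection onto the closed span of all functions $g(\langle w_k,\cdot\rangle)$ in $L^2(\mathcal E)$. Then, for every $s>0$,*
$$\mathbb E\|P\psi_s\|_{\mathcal E}^2\le\frac{20\,ns}{\Phi(1/s)} .$$

*Proof.* Let $\theta_1,\dots,\theta_m$ be independent with law $\sigma$. Let $\tilde P$ be the projection onto the closure of $\sum_k\mathcal R_{\theta_k}$. By Lemma 2, it is the orthogonal sum of the projections $\tilde P_j$ onto $\operatorname{span}\{\varphi_{j,\theta_k}:k\le m\}$, each of rank at most $m$.

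Rotation invariance and Lemma 2, applied to an orthonormal basis of the range of $\tilde P_j$, give
$$\mathbb E\|\tilde P_j\varphi_{j,e_1}\|_B^2=\mathbb E\int\|\tilde P_j\varphi_{j,\theta}\|_B^2\,d\sigma(\theta)\le\frac m{d_j}.$$
By Lemma 3 with $T=Ns$,
$$\mathbb E\|\tilde P\operatorname{cas}(Ns\tilde x_1)\|_B^2\le m\sum_j\frac{a_j^2}{d_j}\le2s\,m\,\frac{(2\pi)^N}{\omega_N^2(Ns)^N}.$$
The direction of a uniform point of a centered ball has law $\sigma$. So Lemma 1 and (4) complete the proof. ∎

To deduce Theorem 2, let $s=1/(2\varepsilon)$. Suppose that $\|F^*-g\|_{\mathcal E}\le\varepsilon$ for some $g$ in the range of $P$. The function $\psi_s-P\psi_s$ is orthogonal to $g$ and has norm at most $1$. Thus (3) gives
$$\varepsilon\ge\langle F^*,\psi_s-P\psi_s\rangle_{\mathcal E}\ge\|F^*\|_{\mathcal E}\Big(\frac{\sqrt3}2-\|P\psi_s\|_{\mathcal E}\Big).$$
Moreover,
$$\varepsilon/\|F^*\|_{\mathcal E}=\big(\tfrac14+3N^2\varepsilon^2\big)^{1/2}\le\sqrt{7/12}.$$
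It follows that $\|P\psi_s\|_{\mathcal E}\ge1/10$. By Theorem 5 and Markov's inequality, this has probability at most $2000ns/\Phi(1/s)=1000n/(\varepsilon\Phi(2\varepsilon))$. ∎

### 3.4 Proof of Theorem 3

We replace the representation used in [1] by filtered back-projection, a standard tool for shallow networks (see [17], and [5] for random nodes). The additional difficulty is that the biases are confined to an interval, while the tails of $\rho$ may decay arbitrarily slowly. The next lemma deals with this. Write $\rho_\alpha(t)=\alpha\rho(\alpha t)$.

**Lemma 4.** *Let $\rho\in L^1(\mathbb R)$ with $\int\rho=1$. There is $a_\rho>0$ such that the following holds whenever $U>0$, $\ell\ge1$ is an integer, and $\alpha\ge a_\rho(2+4\ell^2/U)$. For each real $q\in L^2(\mathbb R)$ with $\operatorname{supp}\hat q\subset[-2,2]$, there is a continuous real function $h$ supported in $[-U,U]$, depending linearly on $q$, such that*
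$$\|h\|_2\le2e\|q\|_2,\qquad\|\rho_\alpha*h-q\|_{L^2[-U/2,U/2]}\le e\,2^{-\ell}\|q\|_2 .$$

Abbreviate $\Phi=\Phi(\varepsilon)$, and set
$$\Omega=\frac{1+1/N}{\varepsilon},\qquad S=\Omega\,\mathrm{rad}(K),\qquad\ell=\Big\lceil3N+\frac N2\log_2S\Big\rceil,\qquad\alpha=33a_\rho N .$$
Then $S\ge1$, $2NS\le U\le3NS$ and $\ell\le4N\sqrt S$. Hence $2+4\ell^2/U\le33N$, and Lemma 4 applies. Also $\Phi\le S^N$, because $\mathrm{vol}(K)\,\mathrm{vol}(W)\le(4\,\mathrm{rad}(K))^N$.

*Step 1: frequency truncation.* Define $f_\Omega$ by $\hat f_\Omega=\hat f\,\mathbf 1_{\Omega W}$. Since $B\subset W$, Plancherel's theorem gives
$$\|f-f_\Omega\|_K\le\frac1\Omega=\frac{N\varepsilon}{N+1}. \tag{5}$$

*Step 2: back-projection.* Write $w=\alpha\Omega z$, $r=p_W(z)$ and $\zeta=z/r$. Then $r$ and $\zeta$ are independent, and $r^N$ is uniform on $[0,1]$. Polar integration takes the form
$$\int_{\mathbb R^N}g(\xi)\,d\xi=\frac{N\,\mathrm{vol}(W)}2\,\mathbb E\int_{\mathbb R}g(\tau\zeta)|\tau|^{N-1}d\tau .$$
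Consequently $f_\Omega(x)=\mathbb E\,G_\zeta(\langle\zeta,x\rangle)$, where $G_\zeta$ is the real function
$$G_\zeta(t)=\frac{N\,\mathrm{vol}(W)}{2(2\pi)^N}\int_{-\Omega}^{\Omega}\hat f(\tau\zeta)|\tau|^{N-1}e^{i\tau t}\,d\tau .$$

On $\Omega W$ we have $p_W(\xi)^{N-1}\le\Omega^{N-3}|\xi|^2$. Plancherel's theorem and polar integration therefore give
$$\Gamma:=\mathbb E\|G_\zeta\|_2^2=\frac{\pi N\,\mathrm{vol}(W)}{(2\pi)^{2N}}\int_{\Omega W}|\hat f|^2p_W^{N-1}\,d\xi\le\frac{\pi N\,\Phi(1/\Omega)}{\Omega^{3}}\le\frac{9N\Phi}{\Omega^{3}}. \tag{6}$$

*Step 3: introducing the activation.* We use only nodes with $1/2\le r\le1$, an event of probability $p_0\ge1/2$. For such a node, put
$$t(x)=\Omega\langle z,x-y\rangle,\qquad q(t)=G_\zeta\Big(\langle\zeta,y\rangle+\frac t{\Omega r}\Big).$$
Then $q(t(x))=G_\zeta(\langle\zeta,x\rangle)$, $\operatorname{supp}\hat q\subset[-2,2]$, and $\|q\|_2^2=\Omega r\|G_\zeta\|_2^2$. On $K$ we have $|t(x)|\le2\sqrt NS\le U/2$.

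Every hyperplane section of $K$ has area at most $N\,\mathrm{vol}(K)$, since $K\supset B$ contains a cone of height at least $1$ over it. As $|z|\ge r$, it follows that
$$\|g(t(\cdot))\|_K^2\le\frac N{\Omega r}\int_{-U/2}^{U/2}g(t)^2\,dt\qquad\text{for all }g\in L^2(\mathbb R). \tag{7}$$

Let $h$ be the function that Lemma 4 assigns to $q$. Set $c=2U\alpha\,h(u)/p_0$ for the nodes we use, and $c=0$ for the others. Define
$$X(x)=c\,\rho(\langle w,x\rangle+b)=c\,\rho\big(\alpha(t(x)-u)\big).$$
For a node we use, averaging $X(x)$ over $u$ gives $p_0^{-1}(\rho_\alpha*h)(t(x))$. By Lemma 4, (6), (7) and the independence of $r$ and $\zeta$,
$$\|\mathbb EX-f_\Omega\|_K\le e2^{-\ell}\sqrt{N\Gamma}\le3eN8^{-N}\varepsilon\le\frac{\varepsilon}{2(N+1)} . \tag{8}$$
The same estimates, together with $\|\rho_\alpha\|_2^2=\alpha\|\rho\|_2^2$, give
$$\begin{aligned}
\mathbb E\|X\|_K^2&\le8e^2p_0^{-1}UN\alpha\|\rho\|_2^2\,\Gamma\le C_\rho N^4\,\mathrm{rad}(K)\,\Phi\,\varepsilon^2,\\
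\mathbb Ec^2&\le8e^2p_0^{-1}U\alpha^2\Omega\,\Gamma\le C_\rho N^4\,\mathrm{rad}(K)\,\Phi .
\end{aligned} \tag{9}$$

*Step 4: Monte-Carlo approximation.* Take $n_0=\lceil C_\rho'N^6\,\mathrm{rad}(K)\Phi\rceil$ nodes with output weights $v_k=c_k/n_0$. Independence gives
$$\mathbb E\|f_{n_0}-\mathbb EX\|_K^2\le\frac{\mathbb E\|X\|_K^2}{n_0},\qquad\mathbb E\|v\|_2^2=\frac{\mathbb Ec^2}{n_0}.$$
If $C'_\rho$ is large enough, then (9) and Markov's inequality show that, with probability at least $1/2$,
$$\|f_{n_0}-\mathbb EX\|_K\le\frac{\varepsilon}{2(N+1)}\qquad\text{and}\qquad\|v\|_2\le1.$$
On this event, (5) and (8) give $\|f-f_{n_0}\|_K\le\varepsilon$.

The $n$ nodes contain $\lceil\log_2(1/\eta)\rceil$ disjoint groups of size $n_0$. With probability at least $1-\eta$, one of the groups succeeds. We give all other nodes output weight zero. ∎

**Remark 2.** For $W=B$, the proof uses only that the direction of $z$ is uniform and independent of $|z|$, and that $\mathbb P(1/2\le|z|\le1)$ is bounded below by an absolute constant. It therefore also applies when $z$ is a centered Gaussian vector with covariance $I/(2N)$.

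### 3.5 Proof of Theorem 4

The Fourier transform of a ridge function lies on a line, a fact used for lower bounds by Eldan and Shamir [18]. We construct a test function that correlates with $F^*$ but has little Fourier mass on a random line. We need one elementary inequality.

**Lemma 5.** *For all real $t$, we have $|\sin(\pi t/2)|^{2N^2}\le2|t|^{N-1}$.*

Let $s=1/(2\varepsilon)$ and $\gamma=\pi N^2/s$. Define the difference operator $\Delta g=\frac12\big(g-g(\cdot-\pi e_1/s)\big)$, and put
$$\psi=\Delta^{N^2}\big(\psi_s\mathbf 1_{(1-\gamma)K}\big).$$
A shift by $\pi e_1/s$ changes the sign of $\psi_s$. Hence $\psi=\beta\psi_s$, where $\beta$ is a convex combination of translates of $\mathbf 1_{(1-\gamma)K}$ by vectors of length at most $\gamma$. Since $B\subset K$, the function $\beta$ vanishes outside $K$ and equals $1$ on $(1-2\gamma)K$.

By (3) and $0\le\chi\psi_s^2\le2$, we have $\|\psi\|_K\le1$ and
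$$\langle\chi\psi_s,\psi\rangle_K\ge\tfrac12-2\big(1-(1-2\gamma)^N\big)\ge\tfrac12-8\pi N^3\varepsilon\ge0.37 .$$
Also $\|F^*\|_K\ge\varepsilon/0.51$, so $\langle F^*,\psi\rangle_K\ge5\varepsilon/4$. Every network with error at most $\varepsilon$ therefore satisfies
$$\langle f_n,\psi\rangle_K\ge\varepsilon/4. \tag{10}$$

For $0\ne z\in W$, push $\psi\,dx$ forward under $x\mapsto\langle z,x\rangle$. The resulting density has Fourier transform $\tau\mapsto\hat\psi(\tau z)$, and it is supported in an interval of length $2\sqrt N\,\mathrm{rad}(K)$. By Cauchy–Schwarz and Plancherel, every $g$ with $\|g\|_\infty\le1$ satisfies
$$\big\langle g(\langle z,\cdot\rangle),\psi\big\rangle_K^2\le M(z):=\frac{\sqrt N\,\mathrm{rad}(K)}{\pi\,\mathrm{vol}(K)^2}\int_{\mathbb R}|\hat\psi(\tau z)|^2\,d\tau .$$

Now let $z$ be uniform on $W$. Substituting $\xi=\tau z$ and integrating $|\tau|^{-N}$ over $|\tau|\ge p_W(\xi)$ gives
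$$\mathbb E\int_{\mathbb R}|\hat\psi(\tau z)|^2d\tau=\frac{2}{(N-1)\,\mathrm{vol}(W)}\int_{\mathbb R^N}\frac{|\hat\psi(\xi)|^2}{p_W(\xi)^{N-1}}\,d\xi .$$
Here $p_W(\xi)\ge|\xi_1|$, and the Fourier multiplier of $\Delta$ has modulus $|\sin(\pi\xi_1/(2s))|$. By Lemma 5 and Plancherel's theorem, the last integral is at most $2s^{1-N}(2\pi)^N\mathrm{vol}(K)$. Thus
$$\mathbb EM(z)\le\frac{4\sqrt N}{\pi(N-1)}\cdot\frac{s\,\mathrm{rad}(K)}{\Phi(1/s)}\le\frac{\mathrm{rad}(K)}{2\varepsilon\,\Phi(2\varepsilon)} .$$

Write $w_k=az_k$ with $z_k$ uniform on $W$. Whatever the biases, (10) and Cauchy–Schwarz imply
$$V^2\|\rho\|_\infty^2\sum_{k=1}^nM(z_k)\ge\varepsilon^2/16.$$
Markov's inequality now gives the stated probability. ∎

### 3.6 Proofs of technical lemmas

#### 3.6.1 Proof of Lemma 2

The projection onto $\mathcal R_{\theta'}$ averages over the slices
$$\{t\theta'+\sqrt{1-t^2}\,z:\ z\perp\theta',\ |z|\le1\}.$$
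Odd moments of $z$ vanish. So a polynomial of degree $j$ projects to a polynomial in $t$ of degree at most $j$, whose value at $t=1$ is the value of the original polynomial at $\theta'$. This proves $\varphi_{j,\theta}\perp\varphi_{l,\theta'}$ for $j<l$, and by symmetry for all $j\ne l$.

The projection of $\varphi_{j,\theta}$ is thus a multiple of $\varphi_{j,\theta'}$. Evaluating at $t=1$ gives
$$\langle\varphi_{j,\theta},\varphi_{j,\theta'}\rangle_B=C_j(\langle\theta,\theta'\rangle)/d_j .$$

Let $Z_l(\langle\theta,\theta'\rangle)$ be the kernel of the projection in $L^2(\sigma)$ onto spherical harmonics of degree $l$. The Poisson kernel has the expansion
$$(1-r^2)(1-2rt+r^2)^{-N/2}=\sum_{l\ge0}Z_l(t)r^l.$$
Comparing generating functions gives $C_j=Z_j+Z_{j-2}+\cdots$. Hence $C_j(\langle\theta,\theta'\rangle)$ is the kernel of an orthogonal projection.

Define $\mathcal T:L^2(B)\to L^2(\sigma)$ by $\mathcal Tg(\theta)=\langle g,\varphi_{j,\theta}\rangle_B$. We have shown that $d_j\mathcal T\mathcal T^*$ is an orthogonal projection. Therefore $\|\mathcal T\|^2\le1/d_j$. ∎

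#### 3.6.2 Proof of Lemma 3

Gegenbauer's expansion of a plane wave [19, §10.23] is
$$e^{iTt}=\Gamma(\lambda)(2/T)^\lambda\sum_{j\ge0}i^j(j+\lambda)J_{j+\lambda}(T)\,C_j(t),$$
where $\Gamma(\cdot)$ is the gamma function and $J_\nu$ is the Bessel function. Each coefficient is real or purely imaginary, so the coefficients of $\operatorname{cas}(Tt)$ have the same moduli. Since $\Gamma(\lambda+1)=\pi^\lambda/\omega_N$,
$$\sum_j\frac{a_j^2}{d_j}=\frac2N\cdot\frac{(2\pi)^N}{\omega_N^2T^N}\sum_j(j+\lambda)J_{j+\lambda}(T)^2 .$$

By the recurrence $\nu J_\nu(T)=\frac T2\big(J_{\nu-1}(T)+J_{\nu+1}(T)\big)$ and Cauchy–Schwarz, the last sum is at most $T\sum_{j\ge-1}J_{j+\lambda}(T)^2$. This is at most $T$, by the identities [19, §§10.23, 10.60]
$$J_0(T)^2+2\sum_{k\ge1}J_k(T)^2=1,\qquad\sum_{k\ge0}J_{k+1/2}(T)^2=\frac1\pi\int_0^{2T}\frac{\sin t}t\,dt<1,$$
used for even and odd $N$ respectively. ∎

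#### 3.6.3 Proof of Lemma 4

By dominated convergence, we can choose $a_\rho$ with
$$\int|\rho(t)|\min\{2,|t|/a_\rho\}\,dt\le\frac1{2e}.$$
We use a standard cutoff [20, §1.4]. Let $\phi$ be the convolution of $\mathbf 1_{[-3U/4,3U/4]}$ with $\ell$ copies of the uniform density on $[-U/(4\ell),U/(4\ell)]$. Then $\phi=1$ on $[-U/2,U/2]$, $\phi$ is supported in $[-U,U]$, and $\|\phi^{(i)}\|_\infty\le(4\ell/U)^i$ for $0\le i\le\ell$.

Put $\Lambda=2+4\ell^2/U$, and define
$$\|g\|_{(j)}=\max_{0\le i\le j}\Lambda^{-i}\|g^{(i)}\|_2.$$
By Plancherel's theorem, $\|q\|_{(\ell)}\le\|q\|_2$. For $j\le\ell$, the Leibniz rule gives
$$\|\phi g\|_{(j)}\le(1+1/\ell)^j\|g\|_{(j)}\le e\|g\|_{(j)} .$$

Next, let
$$\mathcal Sg=g-\rho_\alpha*g=\int\rho(t)\big(g-g(\cdot-t/\alpha)\big)\,dt.$$
We apply the bound $\|g-g(\cdot-a)\|_2\le\min\{2\|g\|_2,|a|\,\|g'\|_2\}$ to the derivatives of $g$. Since $\alpha\ge a_\rho\Lambda$, this gives
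$$\|\mathcal Sg\|_{(j-1)}\le\frac1{2e}\|g\|_{(j)} .$$

Define $h_0=\phi q$ and $h_{j+1}=\phi\,\mathcal Sh_j$. By induction, $\|h_j\|_{(\ell-j)}\le e2^{-j}\|q\|_2$ for $0\le j\le\ell$. The function $h=\sum_{j<\ell}h_j$ therefore lies in $H^1(\mathbb R)$, is supported in $[-U,U]$, and satisfies $\|h\|_2\le2e\|q\|_2$.

Finally, telescoping gives $h-\phi\,\mathcal Sh=h_0-h_\ell$. On $[-U/2,U/2]$, this identity reads $\rho_\alpha*h=q-h_\ell$, which proves the second estimate. ∎

#### 3.6.4 Proof of Lemma 5

The case $|t|\ge1$ is trivial. For $|t|\le1/2$, the sine has modulus at most $\min\{2|t|,2^{-1/2}\}$. Apply the first bound to $N-1$ factors and the second to $2(N-1)$ further factors. Their product is at most $|t|^{N-1}$.

For $|t|=1-\tau$ with $0\le\tau\le1/2$, use $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$ and $1-\tau\ge e^{-2\tau}$. These give
$$\frac{|\sin(\pi t/2)|^{2N^2}}{|t|^{N-1}}\le\exp\Big(2N\tau-\frac{\pi^2N^2\tau^2}4\Big)\le e^{4/\pi^2}<2.\qquad∎$$

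## 4 Discussion

The superexponential node count in [1] has two sources. One is the proof, and Theorem 3 removes it. The other is the cube, and Theorems 1 and 2 show that no choice of representation, activation function or output weights removes that. Exponential growth is achieved by sampling from a ball or a Gaussian. In the example studied here, the price of any other weight body is its volume divided by that of its inscribed ball, up to a polynomial factor.

Several questions remain. We have not optimized the powers of $N$ in Corollary 1. Our lower bounds cover sigmoidal activations, but the matching upper bound requires an integrable one. On round domains, we proved a loss only for bounded output weights. Remark 1(4) shows that the loss can disappear for arbitrary ridge profiles, but it may persist for a fixed nonsmooth activation such as ReLU with unrestricted output weights. Finally, the manifold networks of [1] add up nodes from overlapping charts, and it would be interesting to know whether the same volume ratio, in the intrinsic dimension, governs their width.
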